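# Unbiased Optimal Stopping at the Critical Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MUSE of Zhou, Wang, Blanchet and Glynn estimates the utility of a $T$-stage optimal stopping problem without bias, with variance and expected cost $O(10^{T^2})$. It requires the gap $G_t$ between continuing and stopping to satisfy $\mathbb P(|G_t|\le\varepsilon)=O(\varepsilon)$. We improve both the hypothesis and the bound. For rewards in $L^q$, $2<q\le\infty$, we show that the condition $\mathbb E(\log^+ 1/|G_t|)^a<\infty$ admits an unbiased estimator with finite variance and finite expected cost if and only if
$$a\ \ge\ \frac{T-1}{2(1-1/q)}.$$
Under the original hypotheses, or any power margin, we reduce $10^{T^2}$ to $e^{O(T)}$. We also show that exponential growth is unavoidable when the margin exponent is small.

## 1. Introduction

This paper asks when the utility of an optimal stopping problem can be simulated without bias, with finite variance and at finite expected cost. Independent copies of such an estimator can be generated in parallel and averaged, and they reach accuracy $\varepsilon$ at cost $O(\varepsilon^{-2})$.

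The difficulty is already visible with two stages, where the utility is
$$\mathbb E[f(X_1)]+\mathbb E[G^+],\qquad G=\mathbb E[f(X_2)\mid X_1]-f(X_1).$$
Learning the sign of $G$ takes about $G^{-2}$ samples, so near ties are expensive. A *margin condition* limits how often they occur.

Zhou, Wang, Blanchet and Glynn [21] treated a general horizon $T$ by applying randomized multilevel Monte Carlo (MLMC) [2, 8, 14, 16] at every stage. Their Theorem 2 assumes $2+\delta$ moments and the linear margin $\mathbb P(|G_t|\le\varepsilon)\le C\varepsilon$. It bounds the variance and expected cost of their estimator, the MUSE, by $O(10^{T^2})$. We strengthen this result in two ways.

* **The critical margin (Theorem 1).** One logarithmic moment of $1/|G_t|$ suffices, and we find its exact order. For bounded rewards the order is $(T-1)/2$. Below the critical order, every estimator fails on some admissible process, however adaptively it samples.
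* **The horizon (Theorem 2).** Under the hypotheses of [21], the variance and cost can both be made $e^{O(T)}$. The same holds with $\varepsilon^\alpha$ in place of $\varepsilon$. For small $\alpha$ we prove an exponential lower bound.

Several papers have extended the MUSE. The estimator of Syed and Wang [19] has finite variance for smooth nested expectations, but for the maximum it is only guaranteed moments of order below two. Şen, Hu and Kuhn [17] and Sun, Wang and Blanchet [18] handle Lipschitz nonlinearities by truncating the levels, which introduces bias. The scheme of Chen and Goldberg [4] is polynomial in $T$ at fixed accuracy, but it is biased and its bound is not polynomial in $1/\varepsilon$. For two stages, Giles and Goda [9] and Haji-Ali and Spence [11] obtain cost $O(\varepsilon^{-2})$ under a linear margin.

Our construction uses several existing ideas. Multilevel differences between stopping policies appear in [1], and extra simulation where two policies disagree appears in [7]. A biased MLMC estimator is nested inside another in [11]. Adaptive inner sampling near a decision boundary comes from [3, 10]. Treating an insignificant gap as zero is Hodges' thresholding device.

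The closest work in technique concerns minimax costs for a single nesting. It consists of two preprints by Dewasurendra [5, 6], which we know through the account in Nguyen [15], and of [15] itself. Screening by distance to a kink, lower bounds from symmetric drifts at many scales, and an adaptive information inequality building on Lee and Valiant [12] are found there. The two-stage case of our Proposition 2 should be credited to that line of work. Our contribution is the exact threshold for unbiased estimation at every horizon and with unbounded rewards, together with the bounds on the horizon.

Section 1.1 fixes the setting. Section 2 presents the estimators and the theorems, and Section 3 discusses what remains open. The proofs of the theorems are in the Appendix.

### 1.1. Notations and assumptions

Let $T\ge2$, let $X_1,\dots,X_T$ be a process in a Polish space, and let $f$ be a known measurable reward function. No Markov property is assumed. Put $Z_t=f(X_t)$ and $Z^*=\max_t|Z_t|$. We write $\mathbb E_t$ and $\mathbb P_t$ for expectation and probability given $X_{1:t}$; they also average over any simulation started from that history.

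The continuation values and the gaps are
$$V_{T-1}=\mathbb E_{T-1}Z_T,\qquad V_{t-1}=\mathbb E_{t-1}\max\{Z_t,V_t\},\qquad G_t=V_t-Z_t\qquad(1\le t\le T-1).$$
The utility is $U_T=\sup_\tau\mathbb E Z_\tau=V_0$.

**Assumption 1 (Path simulation).** Given a history $x_{1:t}$ with $0\le t<T$, a simulator returns an independent draw of $X_{t+1}$ from its conditional law.

An *estimator* is a measurable randomized procedure that calls the simulator, at the empty history or at histories it has already generated, and then returns a number $Y$. All its choices may be adaptive. Its cost $N$ is the number of calls.

**Assumption 2 (Moment of order $q$).** $Z^*\in L^q$.

**Assumption 3 (Logarithmic margin of order $a$).** For $1\le t\le T-1$, $G_t\neq0$ almost surely and $\mathbb E(\log^+1/|G_t|)^a<\infty$.

**Assumption 4 (Power margin).** For $1\le t\le T-1$ and all $\varepsilon>0$, $\mathbb P(|G_t|\le\varepsilon)\le C\varepsilon^\alpha$.

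The hypotheses of [21] imply Assumption 2 with $q=2+\delta$ and Assumption 4 with $\alpha=1$. Assumption 4 implies Assumption 3 for every $a$.

## 2. Multilevel Estimation over Stopping Policies

The MUSE debiases at every stage, and each stage uses up part of the available moments. We debias only once, at the root, along a sequence of increasingly accurate policies.

### 2.1. The estimator

For $1\le t\le T-1$ and each level $j\ge0$, let $I_{t,j}$ be a randomized rule that takes a history $x_{1:t}$ and returns $1$ (continue) or $0$ (stop). We always take $I_{t,0}=0$. With $\pi_{t,j}=\mathbb E_tI_{t,j}$, the level-$j$ policy has continuation values
$$V_{T-1,j}=V_{T-1},\qquad V_{t-1,j}=\mathbb E_{t-1}\big[Z_t+\pi_{t,j}(V_{t,j}-Z_t)\big].$$

> **Algorithm 1 (Multilevel policy estimator).**
>
> **Input:** the rules $I_{t,j}$, a number $\beta\ge4$, and positive probabilities $(p_j)_{j\ge0}$.
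>
> **Increment $D_{s,j}$, from a history of length $s\le T-1$.** If $j=0$, draw $X_{s+1}$ and return $Z_{s+1}$. Otherwise extend the history to date $T-1$. At each date $s<t\le T-1$, run $I_{t,j}$ and $I_{t,j-1}$ independently and set
> $$\xi_{t,j}=(I_{t,j}-I_{t,j-1})(A_{t,j-1}-Z_t),$$
> where a fresh copy of $A_{t,j-1}$ is generated only if the two decisions differ. Return
> $$D_{s,j}=\sum_{t=s+1}^{T-1}\xi_{t,j}\prod_{s<u<t}I_{u,j}.$$
>
> **Approximation $A_{s,n}$.** For each $j=0,\dots,n$, average $\lceil\beta^{n-j}\rceil$ independent copies of $D_{s,j}$. Return the sum of these averages.
>
> **Output:** draw $J$ with law $(p_j)$ and return $Y=D_{0,J}/p_J$.

The rules at date $t$ will call $A_{t,\cdot}$, which uses only rules at later dates. The recursion is therefore well founded.

Let $W_{t,j}=\{I_{t,j}\ne\mathbf 1(G_t>0)\}$ be the event of a wrong decision.

**Lemma 1.** *For the rules used below, $\mathbb E_sA_{s,n}=\sum_{j\le n}\mathbb E_sD_{s,j}=V_{s,n}$, and*
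$$0\le V_s-V_{s,n}\le\sum_{t=s+1}^{T-1}\mathbb E_s\big[|G_t|\mathbf 1_{W_{t,n}}\big].$$
*If $\mathbb EY^2=\sum_j\mathbb ED_{0,j}^2/p_j$ is finite and $V_{0,n}\to V_0$, then $\mathbb EY=U_T$.*

### 2.2. The critical margin

Fix $q\in(2,\infty]$ and put
$$a_*=\frac{T-1}{2(1-1/q)},\qquad b=T-1-a_*=a_*\Big(1-\frac2q\Big).$$
Choose equally spaced exponents $2=\nu_{T-1}<\dots<\nu_0=\min\{q,4\}$, and let $r_j=\lceil T\log_2(j+2)\rceil$. The constants $K_t$ below depend only on $T$ and $q$; they are fixed in Proposition 1.

> **Algorithm 2 (Screened rule $I_{t,j}$, $j\ge1$).**
>
> **Step 1.** Extend the history to date $T$ independently $2^j$ times. Let $\widehat S^{\,\nu_t}$ be the average of $(1+Z^*)^{\nu_t}$ over these paths.
>
> **Step 2.** For a level $i$ and a sign $\sigma$, define $\mathrm{Test}(i,\sigma)$ as follows. In rounds $l=1,\dots,r_j$, compute the median of $2l+1$ fresh copies of $\sigma(A_{t,i}-Z_t)$. The test ends and *fails* as soon as a median is at most $32K_t2^{-i}\widehat S$. Otherwise it *passes*.
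>
> **Step 3.** Put $j'=(j-r_j)^+$. If $\mathrm{Test}(j',+)$ passes, return $1$. Otherwise, if $\mathrm{Test}(j',-)$ passes, return $0$.
>
> **Step 4.** Return $1$ if $\mathrm{Test}(j,+)$ passes, and $0$ if it fails.

**Theorem 1.** *Let $T\ge2$, $q\in(2,\infty]$ and $a>0$.*

1. *Let $a\ge a_*$. Run Algorithm 1 with the rules of Algorithm 2, $\beta=4$ and $p_j\propto4^{-j}(j+2)^{-b}$. For every process satisfying Assumptions 1–3,*
$$\mathbb EY=U_T,\qquad \operatorname{Var}Y<\infty,\qquad \mathbb EN<\infty.$$
2. *Let $a<a_*$. No estimator has these three properties for every process satisfying Assumptions 1–3. This is so already for processes in $\mathbb R\times[0,1]^2$ with $f$ the first coordinate.*

The estimator in part 1 needs to know only $T$ and $q$.

Here is the origin of the exponent. Suppose a gap has size $2^{-k}$. Below level $k$ the rule almost always stops, and above level $k$ it is almost always right. Hence only levels near $k$ contribute much variance, and their weight is $k^b$. Well above level $k$, the cheap tests of Step 3 settle the decision. Each level $j\le k$ contributes about $j^{T-2-b}$ to the cost, for a total of $k^{T-1-b}$. Hölder's inequality balances the two requirements at $a_*$.

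### 2.3. Dependence on the horizon

Under a power margin a simpler rule is enough: $I_{t,j}=\mathbf 1(A_{t,j}>Z_t)$ for $j\ge1$.

**Theorem 2.** *Let $\alpha\in(0,1]$.*

1. *Let $2<q<\infty$, $0<\theta\le1-2/q$ and $\eta=\alpha\theta/8$. Run Algorithm 1 with the simple rule, $\beta=2^{2+\eta}$ and $p_j\propto2^{-(2+3\eta)j}$. Under Assumptions 1, 2 and 4, with $M=\|Z^*\|_q$,*
$$\mathbb EY=U_T,\qquad \mathbb EN\le\Big(\frac{K(q)}{\alpha\theta}\Big)^{T},\qquad \operatorname{Var}Y\le\Big(\frac{K(q)}{\alpha\theta}\Big)^{3T}M^2(1+CM^\alpha)^\theta,$$
*where $K(q)$ depends only on $q$.*

2. *Let $C\ge1$, and consider the processes with $|Z_t|\le1$ that satisfy Assumptions 1 and 4. Let $\mathcal W$ be the infimum of $(\sup\operatorname{Var}Y)(\sup\mathbb EN)$ over estimators that are unbiased on this class and have both suprema finite. With $\rho=(1+T^{-1}\log_2C)/\alpha$ and absolute constants $c,K>0$,*
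$$(c\rho)^{T-1}\le\mathcal W\le(K\rho)^{4T}.$$

Part 1 with $\alpha=1$ and $q=2+\delta$ replaces $10^{T^2}$ by $e^{O(T)}$ under the hypotheses of [21]. Part 2 shows that $\log\mathcal W$ has order $T\log\rho$ whenever $\rho$ exceeds an absolute constant.

**Corollary 1.** *In the setting of part 1 of either theorem, for every $\varepsilon\in(0,1)$ there is an unbiased estimator with mean squared error at most $\varepsilon^2$ and expected cost $O(\varepsilon^{-2})$.*

*Proof.* Average $1+\lfloor\operatorname{Var}Y/\varepsilon^2\rfloor$ independent copies of $Y$. ∎

## 3. Conclusion and Future Work

On the scale of logarithmic moments, Theorem 1 determines exactly how much control of near ties unbiased optimal stopping needs. Theorem 2 makes the dependence on the horizon singly exponential.

The lower bound in Theorem 2 does not force exponential growth when $\alpha=1$ and $C$ stays fixed as $T$ grows. Whether a polynomial bound is possible in that case remains open. The constants in Algorithm 2 were chosen to simplify the proof, and we make no claim about its practical speed.

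## Appendix A. Auxiliary Results

**Lemma 2** (Marcinkiewicz–Zygmund [13]; von Bahr–Esseen [20]). *Let $\bar\xi_n$ be the mean of $n$ independent copies of $\xi$. Then*
$$\|\bar\xi_n-\mathbb E\xi\|_p\le B_p\,n^{-1/2}\|\xi\|_p\quad(2\le p<\infty),\qquad \|\bar\xi_n-\mathbb E\xi\|_p\le4n^{1/p-1}\|\xi\|_p\quad(1\le p\le2),$$
*where $B_p$ depends only on $p$.*

**Lemma 3.** *Suppose $\mathbb E(\xi-g)^2\le e^2$. The median of $2l+1$ independent copies of $\xi$ is at distance at least $y$ from $g$ with probability at most $(4e^2/y^2)^{l+1}$.*

*Proof.* At least $l+1$ copies must be that far from $g$. Apply Chebyshev's inequality and $\binom{2l+1}{l+1}\le4^{l+1}$. ∎

**Lemma 4.** *Let $m_1,\dots,m_n\in[-1,1]$, $x(v)=\prod_i(1+vm_i)$ and $u_k=2^{-k-1}$. For an absolute constant $\Lambda$,*
$$\sum_{k\ge1}\frac{(x(u_k)-x(-u_k))^2}{(1+x(u_k)+x(-u_k))^3}\le \Lambda.$$

*Proof.* Put $P=\sum m_i$ and $Q=\sum m_i^2$. We may assume $Q>0$ and, by symmetry, $P\ge0$. For $0<v\le1/4$, Taylor's theorem gives
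$$\log x(\pm v)=\pm vP-\vartheta_\pm v^2Q,\qquad \vartheta_\pm\in[1/4,1].$$
Let $z=vP+v^2Q$, which at least doubles when $v$ doubles. A term with $z\le1$ is $O(z^2)$, so these terms have bounded sum.

Every term is at most $\sum_\pm e^{-|\log x(\pm v)|}$. We have $|\log x(-v)|\ge z/4$. We also have $|\log x(v)|\ge z/9$, unless $P/2<vQ<8P$, which happens for at most four dyadic $v$. So the terms with $z>1$ have bounded sum as well. ∎

## Appendix B. Proofs of Main Theorems

### B.1. Proof of Lemma 1

At fixed levels, every subroutine makes a bounded number of calls. Each $D_{s,j}$ and $A_{s,n}$ is dominated by a constant times a finite sum of copies of the $|Z_t|$, so it lies in $L^q$.

We use backward induction on $s$. The identities are clear for $s=T-1$, and $\mathbb E_sD_{s,0}=V_{s,0}$ for every $s$. For $j\ge1$ we have $D_{t-1,j}=\xi_{t,j}+I_{t,j}D_{t,j}$, where $I_{t,j}$ and $D_{t,j}$ are independent given $X_{1:t}$. Hence
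$$\mathbb E_{t-1}D_{t-1,j}=\mathbb E_{t-1}\big[(\pi_{t,j}-\pi_{t,j-1})(V_{t,j-1}-Z_t)+\pi_{t,j}(V_{t,j}-V_{t,j-1})\big]=V_{t-1,j}-V_{t-1,j-1}.$$
Summing over $j$ proves the identities. The bias bound follows by iterating
$$V_{t-1}-V_{t-1,n}=\mathbb E_{t-1}\big[|G_t|\,\mathbb P_t(W_{t,n})+\pi_{t,n}(V_t-V_{t,n})\big].$$
Finally, if $Y\in L^2$, Fubini's theorem gives $\mathbb EY=\sum_j\mathbb ED_{0,j}=\lim_nV_{0,n}$. ∎

### B.2. Proof of Theorem 1, part 1

In this subsection $\lesssim$ hides constants that depend only on $T$ and $q$. Write $[\nu]_t=(\mathbb E_t(1+Z^*)^\nu)^{1/\nu}$, and set
$$S_t=[\nu_t]_t,\qquad S_t'=[\nu_{t-1}]_t\quad(t\ge1),\qquad H_t=[\nu_0]_t,\qquad h_t=H_t^{1/T}.$$
Then $1\le S_t\le S_t'\le H_t$ and $|G_t|\le2S_t$. For $s<t$ and $0\le m\le T$, Jensen's inequality gives
$$\mathbb E_s(S_t')^2\le S_s^2,\qquad \mathbb E_sh_t^m\le h_s^m,\qquad \|H_t\|_q\le1+\|Z^*\|_q.\tag{1}$$

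**Proposition 1.** *Constants $K_t\ge1$, depending only on $T$ and $q$, can be chosen so that almost surely, for all $0\le t\le T-1$ and $n\ge0$,*
$$\mathbb E_t(A_{t,n}-V_t)^2\le K_t^2\,4^{-n}S_t^2,\qquad \mathbb E_t\operatorname{cost}(A_{t,n})\lesssim4^n(n+h_t)^{T-1-t}.\tag{2}$$

*Proof.* We use backward induction. Since $A_{t,n}$ involves only $K_{t+1},\dots,K_{T-1}$, the choice of constants is not circular. At $t=T-1$, $A_{t,n}$ is a mean of $4^n$ copies of $Z_T$, and (2) holds with $K_{T-1}=1$.

In Steps 1–4, fix a date $t\ge1$ at which (2) holds, condition on the history, and drop the index $t$. Put
$$e_i=K_t2^{-i}S,\qquad k=\log_2\frac{8K_tS}{|G|}\in[2,\infty],\qquad \omega_j=\max\{1,4^{j-k}\},\qquad \chi=(S'/S)^{1/T}.$$
Thus $|G|=8e_i2^{i-k}$ and $1\le\chi\le\min\{h,S'/S\}$. We abbreviate $r=r_j$.

*Step 1: the pilot.* Let $\Gamma=\{S/2\le\widehat S\le2S\}$, $\zeta=(\widehat S/S)^{\nu_t}$ and $\psi_j=\mathbb E|\zeta-1|$. Off $\Gamma$ we have $\zeta\notin[1/4,4]$, so
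$$\mathbb E\big[\max\{1,\widehat S^2/S^2\};\Gamma^c\big]\le2\psi_j.\tag{3}$$
Lemma 2 with $p=\nu_{t-1}/\nu_t\in(1,2]$ gives $\psi_j\le4\cdot2^{-j(1-1/p)}(S'/S)^{\nu_t}$. Also $\psi_j\le2$. Interpolating between these bounds, with weight $1/(T\nu_t)$ on the first, gives $\psi_j\lesssim\chi2^{-cj}$ for some $c=c(T,q)>0$. Since $4^{r_j}$ grows polynomially in $j$,
$$r^24^{r}\psi_j\lesssim\chi\,(j+2)^{-T}.\tag{4}$$

*Step 2: the tests.* Condition on a pilot outcome in $\Gamma$. The threshold of $\mathrm{Test}(i,\sigma)$ then lies in $[16e_i,64e_i]$. We claim:

* **(a)** If $\sigma G\le0$ or $i\le k$, the test passes with probability at most $16^{-r}/\omega_i$, and it uses $O(1)$ copies of $A_{t,i}$ on average.
* **(b)** If $\sigma G>0$, the test fails with probability $\lesssim\min\{1,16^{k-i}\}$.

In case (a), the threshold exceeds $\sigma G$ by at least $\max\{8e_i,|G|\}=8e_i\omega_i^{1/2}$. By Lemma 3, round $l$ is survived with probability at most $(16\omega_i)^{-l-1}$. Both claims follow.

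In case (b) we may assume $i\ge k+4$, so that the threshold is at most $|G|/2$. Lemma 3 then bounds the failure probability by $\sum_{l\ge1}(4^{k-i-1})^{l+1}$.

*Step 3: the decisions.* Define the ideal decision $I_j^*=\mathbf 1(G>0,\ j>k)$. We claim that
$$\omega_j\,\mathbb P(I_j\ne I_j^*)\lesssim w_j:=4^{-|j-k|}+\chi\,(j+2)^{-T}.\tag{5}$$
This is trivial for $j=0$, so let $j\ge1$.

First consider $\Gamma$. If $I_j^*=0$, an error requires $\mathrm{Test}(j',+)$ or $\mathrm{Test}(j,+)$ to pass, and (a) applies to both. If $I_j^*=1$, an error requires $\mathrm{Test}(j',-)$ to pass or $\mathrm{Test}(j,+)$ to fail, and we use (a) and (b) respectively. Since $\omega_j\le4^r\omega_{j'}$, in either case
$$\omega_j\,\mathbb P(I_j\ne I_j^*,\Gamma)\lesssim4^{-r}+4^{-|j-k|}\le w_j.$$

Next consider $\Gamma^c$. If $j\le k$, then $\omega_j=1$, and (3) and (4) suffice. Let $j>k$ and condition on $\widehat S$. If $|G|$ is at most twice the level-$j$ threshold, then $\omega_j\le64\widehat S^2/S^2$. Otherwise, an error requires one of at most $3r(r+2)$ copies of $A_{t,j'}$ or $A_{t,j}$ to miss $V_t$ by at least $|G|/2$. By Chebyshev's inequality this has probability $\lesssim r^24^r/\omega_j$. Now (3) and (4) give (5).

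The ideal decisions at levels $j$ and $j-1$ differ only if $j-1\le k<j$. So (5) implies $\omega_j\mathbb P(I_j\ne I_{j-1})\lesssim w_j$. The fresh copy of $A_{t,j-1}-Z_t$ is independent of both decisions, and its second moment is $\lesssim4^{-j}S^2\omega_j$. Therefore
$$\mathbb E\,\xi_{t,j}^2\lesssim4^{-j}S^2w_j,\qquad S^2\sum_jw_j\lesssim(S')^2.\tag{6}$$
We also have
$$|G|\,\mathbb P(W_{t,j})\lesssim2^{-j}S'.\tag{7}$$
For $j\le k$ this follows from $|G|\le8e_j$. For $j>k$ it follows from (5), because $I_j^*=\mathbf 1(G>0)$ and $|G|\le8e_j\omega_j$.

*Step 4: the cost at one date.* Put
$$y_j=\mathbf 1(j\le k)+y_j'+\chi\,(j+2)^{-T},\qquad y_j'=r_j^2\min\{1,4^{k+r_j-j}\}\,\mathbf 1(j>k).$$
We claim that the expected number of calls spent at date $t$ by an increment of level $j\ge1$ is
$$\lesssim4^j(j+h)^{T-1-t}\,y_j.\tag{8}$$
Measure cost in units of $4^j(j+h)^{T-1-t}$. Each fresh copy is independent of the decision to generate it, so we may multiply expected numbers of copies by the bound in (2). The contributions of $I_j$ are as follows.

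* The pilot and the two screening tests cost $\lesssim2^{-j}+r^24^{j'-j}\lesssim(j+2)^{-T}$.
* Off $\Gamma$, the last test contributes $\lesssim r^2\psi_j$, which (4) controls.
* On $\Gamma$ with $j\le k$, the last test contributes $O(1)$, by (a).
* On $\Gamma$ with $j>k$, the last test is reached only if the screening test with the sign of $G$ fails. By (b), it contributes $\lesssim y_j'$.

The same bound covers $I_{j-1}$, since $y_{j-1}\lesssim y_j$. The copy of $A_{t,j-1}$ in $\xi_{t,j}$ is generated with probability $\lesssim w_j\lesssim y_j$. The single call that produces $X_t$ is absorbed by the last term of $y_j$. This proves (8).

For $j\le n$, replacing $r_j$ by $r_n$ in $y_j'$ shows that
$$\sum_{j\le n}y_j'\lesssim r_n^3\lesssim n+1,\qquad\text{and hence}\qquad\sum_{j\le n}y_j\lesssim n+h.\tag{9}$$

*Step 5: closing the induction.* Suppose (2) holds at all dates after $s$. For $j\ge1$ we have $D_{s,j}^2\le T\sum_{t>s}\xi_{t,j}^2$. By (6) and (1), the conditional variance of $A_{s,n}$ is at most
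$$\sum_{j\le n}4^{j-n}\,\mathbb E_sD_{s,j}^2\lesssim4^{-n}\Big(S_s^2+\sum_{t>s}\mathbb E_s(S_t')^2\Big)\lesssim4^{-n}S_s^2.$$
By Lemma 1, (7) and (1), its bias is $\lesssim2^{-n}S_s$. These two bounds determine $K_s$. By (8), (9) and (1), its expected cost is
$$\lesssim4^n+4^n\sum_{t>s}\mathbb E_s(n+h_t)^{T-t}\lesssim4^n(n+h_s)^{T-1-s}.\qquad∎$$

We now prove part 1 of the theorem, restoring the index $t$. We have
$$k_t\lesssim1+\log H_t+\log^+(1/|G_t|),$$
so $k_t\in L^{a_*}$ by Assumption 3 and (1).

*Variance.* Since $0<b<T-1$, (6) gives
$$\mathbb EY^2\lesssim\mathbb EZ_1^2+\sum_t\mathbb E\Big[S_t^2\sum_j(j+2)^bw_{t,j}\Big]\lesssim\sum_t\mathbb E\big[S_t^2k_t^b+H_t^2\big].$$
Because $2/q+b/a_*=1$, Hölder's inequality gives $\mathbb E[S_t^2k_t^b]\le\|S_t\|_q^2(\mathbb Ek_t^{a_*})^{b/a_*}<\infty$.

*Cost.* By (8),
$$\mathbb EN\lesssim1+\sum_t\mathbb E\sum_j(j+2)^{-b}(j+h_t)^{T-2}y_{t,j}.$$
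By (9), the terms with $j\le h_t$ sum to $\lesssim h_t^{T-1}\le H_t$. The other terms sum to $\lesssim\sum_j(j+2)^{a_*-1}y_{t,j}$, and we bound the three parts of $y_{t,j}$ separately.

* The indicator contributes $\lesssim k_t^{a_*}$.
* The term with $\chi$ contributes $\lesssim h_t$, because $a_*<T$.
* The term $y'_{t,j}$ contributes $\lesssim k_t^{a_*-1}\cdot k_t$ over $k_t<j\le2k_t$, by (9). For $j>2k_t$ we have $y'_{t,j}\le r_j^24^{r_j}2^{-j}$, which contributes $O(1)$.

Thus $\mathbb EN\lesssim\sum_t\mathbb E[H_t+k_t^{a_*}]<\infty$.

*Mean.* By (2) at $t=0$, $V_{0,n}\to V_0$. Lemma 1 gives $\mathbb EY=U_T$. ∎

### B.3. Proof of Theorem 2, part 1

Here norms are taken over both the history and the simulation. Put $\gamma=2^{2+2\eta}$ and $\kappa=K'(q)/\eta\ge2$, where $K'(q)$ is sufficiently large. We show by backward induction that
$$\|A_{t,n}-V_t\|_q\le\kappa^{T-t}M2^{-n},\qquad \operatorname{cost}(A_{t,n})\le\kappa^{T-t}\gamma^n.\tag{10}$$

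Assume (10) for $s<t\le T-1$, which is vacuous when $s=T-1$. For $n\ge1$, a wrong decision forces $|G_t|\le|A_{t,n}-V_t|$. For $n=0$ we use $\|G_t\|_q\le2M$. In both cases
$$\|G_t\mathbf 1_{W_{t,n}}\|_q\le\kappa^{T-t}M2^{-n}.\tag{11}$$
Moreover,
$$|\xi_{t,j}|\le|G_t|(\mathbf 1_{W_{t,j}}+\mathbf 1_{W_{t,j-1}})+|A_{t,j-1}-V_t|.$$
Each date calls $A$ at most three times. Summing over $t$ gives, for all $j\ge0$,
$$\|D_{s,j}\|_q\le10\kappa^{T-s-1}M2^{-j},\qquad \operatorname{cost}(D_{s,j})\le9\kappa^{T-s-1}\gamma^j.\tag{12}$$
Apply Lemma 1 to the bias, and Lemma 2, conditionally on the history, to each average. This yields
$$\|A_{s,n}-V_s\|_q\le\kappa^{T-s-1}M2^{-n}\Big(2+10B_q\sum_{i\ge0}2^{-\eta i/2}\Big),$$
$$\operatorname{cost}(A_{s,n})\le18\kappa^{T-s-1}\gamma^n\sum_{i\ge0}2^{-\eta i}.$$
Both series are $O(1/\eta)$, so (10) holds at $s$.

The margin enters only now. Take $v=\kappa^TM2^{-n/2}$. Assumption 4, (11) and Markov's inequality give
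$$\mathbb P(W_{t,n})\le Cv^\alpha+2^{-qn/2}\le\kappa^T(1+CM^\alpha)2^{-\alpha n/2}.$$
For $j\ge1$, $D_{0,j}$ vanishes unless some decision at level $j$ or $j-1$ is wrong. So for all $j\ge0$,
$$\mathbb P(D_{0,j}\neq0)\le3T\kappa^T(1+CM^\alpha)2^{-\alpha j/2}.$$
By Hölder's inequality and $\theta\le1-2/q$,
$$\mathbb ED_{0,j}^2\le\|D_{0,j}\|_q^2\,\mathbb P(D_{0,j}\ne0)^\theta\le300\,T\kappa^{3T-2}M^2(1+CM^\alpha)^\theta\,2^{-(2+4\eta)j}.$$
Both $\sum_j\mathbb ED_{0,j}^2/p_j$ and $\sum_jp_j\operatorname{cost}(D_{0,j})$ are now dominated by geometric series of ratio $2^{-\eta}$. The stated bounds follow after enlarging the constant. Unbiasedness follows from (10) and Lemma 1. ∎

### B.4. A family of hard processes

**Proposition 2.** *There is an absolute $c>0$ with the following property. For all integers $T\ge2$ and $L\ge1$ there is a family $\mathcal H_L$ of processes in $[-1,1]\times[0,1]$, with $f$ the first coordinate, such that:*

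1. *all gaps satisfy $|G_t|\ge g_L:=2^{-(L+4)(T-1)}$;*
2. *if an estimator is unbiased on $\mathcal H_L$, with variance at most $\mathsf v<\infty$ and expected cost at most $\mathsf c<\infty$ throughout, then $\mathsf v\,\mathsf c\ge(cL)^{T-1}$.*

*Proof. Step 1: a chain of types.* Let $u_k=2^{-k-1}$ and $u=u_L$. At dates $1,\dots,T-1$ the possible types are $0,\pm u_1,\dots,\pm u_L$. Define
$$\mu_t(0)=\frac12,\quad \mu_t(\pm u_k)=\frac1{4L},\qquad \varphi_t(\pm u_k)=\frac u{u_k},\quad \varphi_t(0)=-\frac1L\sum_{k=1}^L\frac u{u_k}.$$
At date $T$ the types are $\pm1$, the law $\mu_T$ is uniform, and $\varphi_T$ is the identity. At every date, $|\varphi_t|\le1$ and $\varphi_t$ has mean zero under $\mu_t$.

The type at date $0$ is a parameter in $[0,1/4]$. Given type $s$ at date $t-1$, the next type has law $(1+s\varphi_t)\mu_t$.

The reward at date $T$ is the type. The earlier rewards are deterministic. We choose them backward so that the continuation value at type $s$ is affine, $V_t(s)=V_t(0)+\Delta_ts$. This holds at $T-1$ with $\Delta_{T-1}=1$. Given it at $t\ge1$, set $Z_t=V_t(0)+\Delta_tu/2$. This number lies between $V_t(0)$ and $V_t(u)$, hence in $[-1,1]$. Then $G_t=\Delta_t(s-u/2)$, and $V_{t-1}$ is affine with slope
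$$\Delta_{t-1}=\frac{\Delta_t}{4L}\sum_{k=1}^L\frac u{u_k}\Big(u_k-\frac u2\Big)\ge\frac u8\,\Delta_t.$$
Thus $\Delta_0\ge(u/8)^{T-1}=g_L$, and $|G_t|\ge\Delta_tu/2\ge g_L$.

To conceal the types, assign $n_0$ labels in $[0,1]$ to each pair (date, type), all labels being distinct. Let $X_t$ consist of $Z_t$ and a uniformly chosen label of the current pair. The label determines the type, so the values and gaps are those just computed. Let $\mathcal H_L$ contain these processes for all initial types, all $n_0$ and all labellings.

*Step 2: exploring a hidden tree.* Consider a tree in which each node before date $T$ has an infinite sequence of children. Given the type of a node, its children have independent types drawn from the transition law. A *query* reveals the next child of a known node. Only types at date $T$ are visible. A *strategy* makes a bounded number of adaptive queries, and its random seed is part of its transcript.

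For $1\le t\le T$, consider strategies that explore the tree below one date-$t$ node whose type has law $\mu_t$, with one query charged for revealing that node. Let $m$ be the final posterior mean of $\varphi_t(\text{type})$, and let $N$ be the number of queries. Define $\Theta_t$ as the least constant such that $\mathbb Em^2\le\Theta_t\mathbb EN$ for all such strategies. Clearly $\Theta_T=1$.

Now fix a node at a date $t\le T-1$, and let $P^s$ be the law of the transcript when its type is $s$. For a child $w$, let $\ell_w(s')$ be the likelihood of the signs seen in its subtree when $w$ has type $s'$. Put
$$m_w=\frac{\sum_{s'}\varphi_{t+1}(s')\mu_{t+1}(s')\ell_w(s')}{\sum_{s'}\mu_{t+1}(s')\ell_w(s')}\in[-1,1].$$
Given the seed, the probability of a transcript factors over the children. Therefore
$$\frac{dP^s}{dP^0}=x(s):=\prod_w(1+sm_w).\tag{13}$$

Under $P^0$, $m_w$ is the posterior mean of $\varphi_{t+1}(\text{type of }w)$ given the whole transcript. As the queries proceed, it is therefore a martingale started at $0$. Query $i$ changes only one $m_w$, whose index is known before the query; call the change $\delta_i$.

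Conditioning on the subtrees of all other children turns the exploration of $w$ into a strategy of the kind that defines $\Theta_{t+1}$. Summing over $w$ gives
$$\sum_iE^0\delta_i^2=\sum_wE^0m_w^2\le\Theta_{t+1}E^0N.\tag{14}$$

*Step 3: each date contracts information.* Let $1\le t\le T-1$, and put $R_k=x(u_k)+x(-u_k)$. Under the prior $\mu_t$, the transcript has density $\frac1{4L}\sum_k(R_k+2)$ with respect to $P^0$, and
$$m=\frac{\sum_k(u/u_k)(R_k-2)}{\sum_k(R_k+2)}.$$
The Cauchy–Schwarz inequality gives
$$\mathbb Em^2\le\frac{u^2}{4L}\sum_{k=1}^Lu_k^{-2}\,E^0F(R_k),\qquad F(R)=\frac{(R-2)^2}{R+2}.\tag{15}$$
Note that $F(2)=0$ and $F''(R)=32/(R+2)^3$.

Consider a query $i$ that affects the child $w$. Let $x_k^\pm$ be the product $x(\pm u_k)$ with the factor of $w$ removed. As a function of $m_w\in[-1,1]$, $R_k$ is affine with slope $u_k(x_k^+-x_k^-)$, and $R_k\ge\frac34(x_k^++x_k^-)$. In the Taylor expansion of $F(R_k)$, the linear term has conditional mean zero. The remainder is at most
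$$38\,u_k^2\,\delta_i^2\,\frac{(x_k^+-x_k^-)^2}{(1+x_k^++x_k^-)^3}.$$
Divide by $u_k^2$, sum over $k$ using Lemma 4, and sum over $i$ using (14). We obtain
$$\sum_ku_k^{-2}E^0F(R_k)\le38\Lambda\,\Theta_{t+1}E^0N.$$
Since $\mu_t(0)=1/2$, we have $E^0N\le2\,\mathbb EN$. So (15) gives $\Theta_t\le19\Lambda u^2\Theta_{t+1}/L$. Together with Step 1, this yields
$$\frac{\Theta_1}{\Delta_0^2}\le\Big(\frac{1216\,\Lambda}{L}\Big)^{T-1}.\tag{16}$$

*Step 4: from estimation to testing.* Compare the initial types $0$ and $s\in(0,1/4]$, whose utilities differ by $s\Delta_0$. Average $n=1+\lfloor64\mathsf v/(s\Delta_0)^2\rfloor$ runs of the estimator and choose the nearer utility. Abort if more than $B=16n\mathsf c$ calls are needed. By the inequalities of Chebyshev and Markov, this test errs or aborts with probability at most $1/8$, under either hypothesis and for every labelling.

Now draw all labels independently and uniformly from $[0,1]$. The probability that two calls select the same label is at most $B^2/n_0$. Outside this event, the run can be coupled with one in which every call receives a fresh uniform label, independent of the types. That second run is a strategy on the hidden tree. Letting $n_0\to\infty$ shows that its error probabilities are also at most $1/8$.

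The laws $P^0$ and $P^s$ of its transcript are thus at total variation distance at least $3/4$. Use Pinsker's inequality, (13), (14), the identity $E^0m_w=0$, and the bound $-\log(1+y)\le-y+y^2$ for $|y|\le1/4$. They give
$$1\le\mathrm{KL}(P^0\|P^s)\le s^2\sum_wE^0m_w^2\le16\,n\,\mathsf c\,s^2\,\Theta_1.$$
Letting $s\downarrow0$ yields $1024\,\mathsf v\,\mathsf c\,\Theta_1\ge\Delta_0^2$. The proposition follows from (16). ∎

### B.5. Proof of Theorem 1, part 2

Let $a<a_*$. For $i\ge1$ put $L_i=2^{i^2}$ and $M_i=L_i^{a/q}$, and choose probabilities $\lambda_i\propto2^{-i}L_i^{-a}$.

To each sequence $(P_i)\in\prod_i\mathcal H_{L_i}$ we associate a process. At the first date it draws $i$ with probability $\lambda_i$ and records $1/i$ in a third coordinate. It then follows $P_i$, with rewards multiplied by $M_i$. On branch $i$ we have $Z^*\le M_i$ and $\log^+(1/|G_t|)\le5TL_i$. Since $\sum_i\lambda_iL_i^a<\infty$, the process satisfies Assumptions 2 and 3. Its utility is $\sum_i\lambda_iM_iU_T(P_i)$.

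Suppose one estimator has the three properties for all these processes. Give $\prod_i\mathcal H_{L_i}$ the product of the discrete topologies, which is completely metrizable.

If two sequences agree in their first $n$ coordinates, the first $B$ calls can be coupled to agree except with probability $B\sum_{i>n}\lambda_i$. So for each integer $B$, the function
$$\mathbb E\big[\min\{Y^2,B\}\mathbf 1(N\le B)+\min\{N,B\}\big]$$
of the sequence is continuous. Its increasing limit $\mathbb EY^2+\mathbb EN$ is lower semicontinuous, and it is finite everywhere by hypothesis. By Baire's theorem, it is bounded by some $R<\infty$ on a cylinder that fixes only finitely many coordinates.

Take a point of this cylinder and an index $i$ beyond the fixed coordinates, and vary only $P_i$. A simulator for $P_i$ lets us simulate the mixture, using at most one call to $P_i$ for each call to the mixture. Then
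$$\frac{Y-\sum_{l\ne i}\lambda_lM_lU_T(P_l)}{\lambda_iM_i}$$
is unbiased on $\mathcal H_{L_i}$. Its variance is at most $R/(\lambda_iM_i)^2$ and its expected cost is at most $R$. Proposition 2 gives
$$R^2\ge(\lambda_iM_i)^2(cL_i)^{T-1}\ge c'\,4^{-i}L_i^{\,T-1-2a(1-1/q)},$$
where $c'>0$ does not depend on $i$. The exponent is positive because $a<a_*$. The right side therefore tends to infinity with $i$, a contradiction. ∎

### B.6. Proof of Theorem 2, part 2

For the upper bound, apply part 1 with $q=4$ and $\theta=1/(2\alpha\rho)\le1/2$. Then $M\le1$, $\alpha\theta=1/(2\rho)$ and $(1+C)^\theta\le2^T$.

For the lower bound, take $L=\lceil\rho\rceil$ and $\lambda=\min\{1,Cg_L^\alpha\}$. Since $\alpha(L+4)\le6+T^{-1}\log_2C$, we have $\lambda\ge2^{-6(T-1)}$.

Consider the process that follows a member of $\mathcal H_L$ with probability $\lambda$ and otherwise has the deterministic rewards $(0,\dots,0,1)$, with the branch recorded in the state. The gaps have size at least $g_L$ on the first branch and equal $1$ on the second. So Assumption 4 holds.

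As in B.5, an unbiased estimator $Y$ for these processes gives the unbiased estimator $(Y-1+\lambda)/\lambda$ on $\mathcal H_L$. Proposition 2 yields
$$\mathcal W\ge\lambda^2(cL)^{T-1}\ge(2^{-12}c\rho)^{T-1}.\qquad∎$$
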